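# On Cross-Charging in Electricity Markets with Storage: Welfare Bounds and Their Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a competitive electricity market, one storage device may charge while another discharges. We ask which share of the welfare gain from storage can be due to such cross-charging. We study a deterministic single-node market with nonnegative production costs and initially empty devices, each with equal limits on charging and discharging. If all devices have the same duration, the share is at most $(e_{\max}-e_{\min})/(1+\sqrt{e_{\max}})^2<1/4$, where $e_{\min}$ and $e_{\max}$ are the extreme efficiencies. If all devices have the same efficiency $e$ and the ratio of the extreme durations is $\Delta$, the share is at most $e(\Delta-1)/(1+\sqrt{e\Delta})^2$. Both bounds are sharp and hold for any number of devices and periods. For a common efficiency, we also determine the worst case of each individual fleet in the limit of short trading periods. Finally, every fleet retains at least the fraction $3/(4\sqrt\Delta)$ of its welfare gain without cross-charging, and this order in $\Delta$ is best possible.

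*Key words and phrases.* Electricity markets, Storage systems, Cross-charging, Welfare bounds, Submodularity.

## 1. Introduction

Electricity markets increasingly contain several storage technologies at once. These differ in their efficiency and in their duration, i.e., the ratio of energy capacity to power. As a result, they need not move in the same direction. Grübel et al. (2020) show that, at positive prices, a lossy device never charges and discharges in the same period. Their Example 3.2 shows that this fails for a fleet: of two devices that differ only in efficiency, one discharges in equilibrium while the other charges. This is called *cross-charging*.

We ask how much this phenomenon can be worth. The question matters for two reasons. First, dispatch rules and aggregate models often exclude cross-charging. Second, cross-charging is the only way in which devices can be worth more together than apart (Lemma 2.2), which is relevant if investments are valued one at a time.

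Let $B$ be the equilibrium welfare gain from storage, and let $B^{\mathrm a}$ be the largest gain without cross-charging. For $B>0$, we call $1-B^{\mathrm a}/B$ the *share of cross-charging*. We use the model of Grübel et al. (2020) with nonnegative production costs and initially empty devices, and we write

$$\sigma^*(e,e',\Delta):=\frac{\Delta e-e'}{(1+\sqrt{\Delta e})^2}.$$

Our contribution has three parts. First, for devices with a common duration, the share is at most $\sigma^*(e_{\max},e_{\min},1)<1/4$. For the two devices of the cited example, this is about 10 %, whatever the demand and the horizon. Second, for devices with a common efficiency $e$ and duration ratio $\Delta$, we give a bound for each fleet that is exact in the limit of short trading periods and never exceeds $\sigma^*(e,e,\Delta)$. Third, we show that both expressions in $\sigma^*$ are sharp, and that the worst ratio $B^{\mathrm a}/B$ over general fleets has order $1/\sqrt\Delta$. The upper bounds hold period by period: the net output of the fleet, scaled by the stated factor, can be delivered without cross-charging.

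The closest earlier work is Zachary et al. (2021). They give an example in which cross-charging helps to cover a shortfall. They also prove that it is unnecessary if the shortfall decreases over time, or if it increases and the devices start full. Devices that agree in both efficiency and duration act as one device; see, e.g., Zachary (2022). Angeli et al. (2023) study dispatch with cross-charging excluded. We are not aware of an earlier worst-case bound on the welfare due to cross-charging. The factor $4/3$ in Jiang et al. (2026) concerns a different loss, namely that from strategic behavior.

Fleets are often approximated by a single battery (Hao et al. 2015), for instance by derating the devices to a common duration (Elsaadany and Almassalkhi 2026). For a common efficiency, derating and proportional dispatch readily give the order $1/\sqrt\Delta$, so that our contribution in this case is the exact constant. For different efficiencies, proportional dispatch gives no guarantee, because an inefficient device would copy trades on which it loses money.

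The proofs use several classical ideas. These are marginal values of stored energy (Cruise et al. 2019), the decomposition of total variation into cuts (Hochbaum 2001), the greedy vectors of Edmonds (1970), monotone minimizers (Topkis 1978), the complementarity of sources and sinks (Gale and Politof 1981), and rainflow cycle removal (Rychlik 1987). The reduction of a worst case to a scalar instance is in the spirit of Roughgarden (2003).

Section 2 states the model and a dual criterion. Sections 3 and 4 treat a common duration and a common efficiency, respectively. Section 5 gives the matching examples, and Section 6 concludes.

## 2. The Market Model and a Dual Criterion

Let $T=\{0,\dots,t^e\}$ be the set of periods and $K$ the finite set of devices. Device $k$ has a maximum rate $\bar s_k>0$, a capacity $\bar\ell_k>0$, and an efficiency $e_k\in(0,1]$. Its duration is $\tau_k:=\bar\ell_k/\bar s_k$, and we set $\Delta:=\tau_{\max}/\tau_{\min}$. An *operation* consists of charging, discharging, and state variables with

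$$\ell_{t,k}=\ell_{t-1,k}-s^{\mathrm d}_{t,k}+e_ks^{\mathrm c}_{t,k},\qquad 0\le\ell_{t,k}\le\bar\ell_k,\qquad 0\le s^{\mathrm c}_{t,k},\,s^{\mathrm d}_{t,k}\le\bar s_k. \tag{1}$$

Its *net injection* is $x_t:=\sum_k(s^{\mathrm d}_{t,k}-s^{\mathrm c}_{t,k})$. It is *aligned* if there is no period with both charging and discharging.

Consumers $i$ have inverse demand functions $p_{t,i}$, and producers $j$ have costs $c_{t,j}$ and capacities $\bar y_j$. Given $x_t$, the welfare of period $t$ is

$$w_t(x_t):=\max\Big\{\sum_i\int_0^{d_i}p_{t,i}(v)\,\mathrm dv-\sum_jc_{t,j}y_j:\ \sum_id_i-\sum_jy_j=x_t,\ d\ge0,\ 0\le y\le\bar y\Big\}.$$

The following is assumed throughout.

**Assumption 1.** *All $p_{t,i}$ are continuous and decreasing, all $c_{t,j}$ are nonnegative, and $\ell_{-1,k}=0$ for all $k\in K$.*

Let $B$ be the maximum of $\sum_t(w_t(x_t)-w_t(0))$ over all operations. Competitive equilibria correspond to welfare maxima (Grübel et al. 2020, Theorems 2.1 and 2.2), so $B$ is the equilibrium gain from storage. Let $B^{\mathrm a}$ be the maximum over aligned operations, and let $B_k$ be the maximum if only device $k$ is present.

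**Definition 2.1.** Let $\sigma\in[0,1)$. The fleet is *$\sigma$-alignable* if, for every horizon and every operation with net injection $x$, there is an aligned operation whose net injection $x'$ satisfies

$$x'_t=(1-\sigma)x_t\ \text{ if }x_t\ge0,\qquad (1-\sigma)x_t\le x'_t\le0\ \text{ if }x_t<0.$$

**Lemma 2.2.** *We always have $B^{\mathrm a}\le\sum_kB_k$. If the fleet is $\sigma$-alignable, then $B^{\mathrm a}\ge(1-\sigma)B$.*

*Proof.* The function $w_t-w_t(0)$ is concave and vanishes at zero. Hence, it is subadditive on arguments of equal sign, which gives the first claim. Moreover, $w_t$ is nondecreasing on the nonpositive part of its domain, since less charging can be matched by less generation. Thus, $w_t(x_t')\ge w_t((1-\sigma)x_t)\ge(1-\sigma)w_t(x_t)+\sigma w_t(0)$. □

A *price pattern* is a partition $T=T^{\mathrm c}\cup T^{\mathrm d}$ together with a vector $\pi\in\mathbb R^T_{\ge0}$. For a sequence $\delta$, let $V(\delta):=\sum_t(\delta_{t+1}-\delta_t)^+$ be its upward variation. For $\delta\in\mathbb R^T_{\ge0}$, define

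$$J_k(\delta):=\sum_{t\in T^{\mathrm c}}(e_k\delta_t-\pi_t)^++\sum_{t\in T^{\mathrm d}}(\pi_t-\delta_t)^++\tau_kV(\delta),\qquad H_k:=\min_{\delta\ge0}J_k(\delta).$$

By linear programming duality, $\bar s_kH_k$ is the largest profit of device $k$ at prices $\pi$ if it charges only in $T^{\mathrm c}$ and discharges only in $T^{\mathrm d}$. Here, $\delta$ is the multiplier of the equations in (1). It can be taken nonnegative because replacing $\delta$ by $\delta^+$ does not increase the dual objective.

We call vectors $(\delta^k)_{k\in K}$ *compatible* if $e_k\delta^k\le\delta^{k'}$ for all $k,k'\in K$. This says that no transfer between two devices creates value.

**Lemma 2.3.** *Suppose that every price pattern admits compatible vectors $\delta^k\ge0$ with*

$$(1-\sigma)\sum_k\bar s_kJ_k(\delta^k)\le\sum_k\bar s_kH_k. \tag{2}$$

*Then, the fleet is $\sigma$-alignable.*

*Proof.* Fix an operation with net injection $x$, and put $T^{\mathrm c}:=\{t:x_t<0\}$ and $T^{\mathrm d}:=T\setminus T^{\mathrm c}$. Let $Z$ be the polytope of net injections of operations that charge only in $T^{\mathrm c}$ and discharge only in $T^{\mathrm d}$.

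Given $\pi\ge0$, take $(\delta^k)$ as in (2) and set $q_t:=\min_k\delta^k_t$, so that $e_k\delta^k\le q\le\delta^k$. Put $\pi'_t:=\min\{\pi_t,q_t\}$ on $T^{\mathrm c}$ and $\pi'_t:=\max\{\pi_t,q_t\}$ on $T^{\mathrm d}$. Then, $\pi^\top x\le\pi'^\top x$. By (1) and summation by parts,

$$\pi'^\top x=\sum_k\Big[\sum_t(e_k\delta^k_t-\pi'_t)s^{\mathrm c}_{t,k}+\sum_t(\pi'_t-\delta^k_t)s^{\mathrm d}_{t,k}+\sum_{t<t^e}(\delta^k_{t+1}-\delta^k_t)\ell_{t,k}-\delta^k_{t^e}\ell_{t^e,k}\Big].$$

On $T^{\mathrm c}$, we have $\pi'_t\le\delta^k_t$ and $(e_k\delta^k_t-\pi'_t)^+=(e_k\delta^k_t-\pi_t)^+$. On $T^{\mathrm d}$, we have $e_k\delta^k_t\le\pi'_t$ and $(\pi'_t-\delta^k_t)^+=(\pi_t-\delta^k_t)^+$. Hence, the $k$th bracket is at most $\bar s_kJ_k(\delta^k)$, and (2) yields

$$(1-\sigma)\pi^\top x\le\max_{z\in Z}\pi^\top z\qquad\text{for all }\pi\ge0.$$

By separation from $Z-\mathbb R^T_{\ge0}$, some $z\in Z$ satisfies $z\ge(1-\sigma)x$.

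It remains to remove excess discharging. In the operation behind $z$, the stored energy of each device is a flow in an acyclic network. Decompose it into paths that start in a charging period and end in a discharging period or at the end of the horizon. Delete the paths of the latter kind, and multiply those ending in $t\in T^{\mathrm d}$ by $(1-\sigma)x_t/z_t\le1$. The result is feasible and aligned, and charging has only decreased. □

We also need the level-set form of $J_k$. Let $M:=\max_t\pi_t$ and $D_\lambda:=\{t\in T^{\mathrm d}:\pi_t>\lambda\}$. With $S_\lambda:=\{t:\delta_t>\lambda\}$ and $C_{k,\lambda}:=\{t\in T^{\mathrm c}:\pi_t\le e_k\lambda\}$, we have, term by term,

$$J_k(\delta)=\int_0^\infty\Big(e_k|C_{k,\lambda}\cap S_\lambda|+|D_\lambda\setminus S_\lambda|+\tau_kV(\mathbf 1_{S_\lambda})\Big)\,\mathrm d\lambda. \tag{3}$$

## 3. Devices with a Common Duration

Let $\sigma_1:=\sigma^*(e_{\max},e_{\min},1)$. We first solve a scalar problem, which is where the constant comes from. Afterward, we reduce every price pattern to one scalar problem per charging period.

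**Lemma 3.1.** *Let $c,M\ge0$, and let $\psi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be continuous, convex, nonincreasing, and zero on $[M,\infty)$. Put $\theta_k(z):=(e_kz-c)^++\psi(z)$. Then, the numbers $q\in[0,M]$ with*

$$(1-\sigma_1)\min_{q\le z\le q/e_k}\theta_k(z)\le\min_{z\ge0}\theta_k(z)\qquad\text{for all }k\in K \tag{4}$$

*form a nonempty closed interval.*

*Proof.* Let $z_k\in[0,M]$ minimize $\theta_k$, with value $v_k$. The left-hand side of (4) is convex and continuous in $q$. Thus, the condition for device $k$ defines a closed interval $I_k\supseteq[e_kz_k,z_k]$. Finitely many intervals have a common point if any two of them do. We may therefore consider two devices, labeled 1 and 2, with $z_1<e_2z_2$. Write $a:=z_1$, $b:=z_2$, and

$$G_1:=\theta_1(e_2b)-v_1,\qquad G_2:=\theta_2(a/e_2)-v_2,\qquad N:=\psi(a/e_2)-\psi(b).$$

These numbers are nonnegative. If $G_1=0$ or $G_2=0$, then $e_2b$ or $a$, respectively, lies in $I_1\cap I_2$. So let $G_1,G_2>0$.

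The slope of a convex function over an interval does not decrease if both endpoints move to the right. With $\Phi(z):=(z-c)^+$, this gives

$$\Phi(e_1e_2b)-\Phi(e_1a)\le e_1\big(\Phi(e_2b)-\Phi(a)\big),\qquad\psi(e_2b)-\psi(a)\le-e_2N.$$

The left-hand sides add up to $G_1$. Since $G_2=\Phi(a)-\Phi(e_2b)+N$, we obtain

$$G_1+e_1G_2\le(e_1-e_2)N.$$

In particular, $e_1>e_2$. Moreover, $v_1\ge\psi(a)\ge N$ and $v_2+G_2\ge\psi(a/e_2)\ge N$. By the Cauchy–Schwarz inequality,

$$\frac{v_1}{G_1}+\frac{v_2}{G_2}+1\ge N\Big(\frac1{G_1}+\frac1{G_2}\Big)\ge\frac{N(1+\sqrt{e_1})^2}{G_1+e_1G_2}\ge\frac{(1+\sqrt{e_1})^2}{e_1-e_2}\ge\frac1{\sigma_1}.$$

The last step uses that $\sigma^*(e,e',1)$ increases in $e$ and decreases in $e'$.

With $\kappa:=\sigma_1/(1-\sigma_1)$, we thus have $\kappa v_1/G_1+\kappa v_2/G_2\ge1$. Choose $\eta\in[0,1]$ with $\eta G_1\le\kappa v_1$ and $(1-\eta)G_2\le\kappa v_2$, and put $q:=(1-\eta)a+\eta e_2b$. Convexity gives $\theta_1(q)\le(1+\kappa)v_1$ and $\theta_2(q/e_2)\le(1+\kappa)v_2$. Hence, $q\in I_1\cap I_2$. □

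**Assumption 2.** *All devices have the same duration $\tau$.*

Fix a price pattern. For $S\subseteq T$, $A\subseteq T^{\mathrm c}$, and $D\subseteq T^{\mathrm d}$, let

$$\Gamma(S,D):=|D\setminus S|+\tau V(\mathbf 1_S),\qquad r(A,D):=\min_{S\subseteq T\setminus A}\Gamma(S,D).$$

The point of Assumption 2 is that $r$ is the same for all devices.

**Lemma 3.2.** *The following statements hold.*

1. *The function $r(\cdot,D)$ is nondecreasing and submodular, and $r(\emptyset,D)=r(A,\emptyset)=0$.*
2. *The difference $r(A\cup\{t\},D)-r(A,D)$ is nondecreasing in $D$.*
3. *The minimum defining $r(A,D)$ has a smallest minimizer $S(A,D)$. If $A\subseteq A'$ and $D\supseteq D'$, then $S(A',D')\subseteq S(A,D)$.*

*Proof.* Monotonicity is clear, and the zeros are attained by $S=T$ and $S=\emptyset$. The map $S\mapsto V(\mathbf 1_S)$ is a directed cut function and hence submodular. Checking the first term of $\Gamma$ period by period, we get

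$$\Gamma(S,D)+\Gamma(S',D')\ge\Gamma(S\cup S',D\cup D')+\Gamma(S\cap S',D\cap D'). \tag{5}$$

Applied to minimizers, this yields

$$r(A,D)+r(A',D')\ge r(A\cap A',D\cup D')+r(A\cup A',D\cap D').$$

Taking $D=D'$ gives submodularity. Taking the pairs $(A\cup\{t\},D)$ and $(A,D')$ with $D'\subseteq D$ gives the second statement.

Now let $A\subseteq A'$ and $D\supseteq D'$, with respective minimizers $S$ and $S'$. Then, $S\cup S'$ avoids $A$ and $S\cap S'$ avoids $A'$. By (5), $S\cap S'$ is again a minimizer for $(A',D')$. For equal pairs, this shows that a smallest minimizer exists. In general, it gives the inclusion. □

For $z\in\mathbb R_{\ge0}^{T^{\mathrm c}}$, we abbreviate $\{z\le\lambda\}:=\{t\in T^{\mathrm c}:z_t\le\lambda\}$ and define

$$\hat J_k(z):=\sum_{t\in T^{\mathrm c}}(e_kz_t-\pi_t)^++\int_0^\infty r(\{z\le\lambda\},D_\lambda)\,\mathrm d\lambda.$$

The next lemma shows that compatibility only has to be arranged in the charging periods.

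**Lemma 3.3.** *Suppose Assumption 2 holds. Then, $\hat J_k(\delta|_{T^{\mathrm c}})\le J_k(\delta)$ for all $\delta\ge0$. Conversely, for compatible $z^k\in\mathbb R_{\ge0}^{T^{\mathrm c}}$, there are compatible $\delta^k\in\mathbb R_{\ge0}^T$ with $J_k(\delta^k)\le\hat J_k(z^k)$.*

*Proof.* The first claim follows from (3). For the second, put $S^k_\lambda:=S(\{z^k\le\lambda\},D_\lambda)$. By Lemma 3.2, these sets shrink as $\lambda$ grows, and they are empty for $\lambda\ge M$. Let $\delta^k:=\int_0^\infty\mathbf 1_{S^k_\lambda}\,\mathrm d\lambda$. Then, $\{t:\delta^k_t>\lambda\}=S^k_\lambda$ for almost all $\lambda$, and $\delta^k\le z^k$ on $T^{\mathrm c}$. Thus, (3) gives $J_k(\delta^k)\le\hat J_k(z^k)$.

Compatibility of the $z^k$ implies $\{z^{k'}\le e_k\lambda\}\subseteq\{z^k\le\lambda\}$. We also have $D_{e_k\lambda}\supseteq D_\lambda$. Hence, $S^k_\lambda\subseteq S^{k'}_{e_k\lambda}$ by Lemma 3.2. Integrating over $\lambda$ gives $\delta^k\le\delta^{k'}/e_k$. □

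**Theorem 3.4.** *Suppose Assumptions 1 and 2 hold. Then, the fleet is $\sigma_1$-alignable. In particular,*

$$B-B^{\mathrm a}\le\frac{e_{\max}-e_{\min}}{(1+\sqrt{e_{\max}})^2}\,B\qquad\text{and}\qquad B\le\frac43\sum_kB_k.$$

*Proof.* Fix a price pattern. We verify (2) in three steps.

*Step 1: Splitting $\hat J_k$.* For an ordering $o$ of $T^{\mathrm c}$, let $A_{o,t}$ be the set of predecessors of $t$. For a probability distribution $\mu$ on the orderings, put

$$\rho_t(\lambda):=\sum_o\mu_o\big(r(A_{o,t}\cup\{t\},D_\lambda)-r(A_{o,t},D_\lambda)\big),\qquad\psi_t(z):=\int_z^\infty\rho_t(\lambda)\,\mathrm d\lambda.$$

By Lemma 3.2, $\rho_t$ is nonnegative, nonincreasing, and zero on $[M,\infty)$. Thus, Lemma 3.1 applies to $\theta_{k,t}(z):=(e_kz-\pi_t)^++\psi_t(z)$ and yields an interval $I_t(\mu)$. With $g_\lambda(A):=r(A,D_\lambda)-\sum_{t\in A}\rho_t(\lambda)$, we have

$$\hat J_k(z)=\sum_{t\in T^{\mathrm c}}\theta_{k,t}(z_t)+\int_0^\infty g_\lambda(\{z\le\lambda\})\,\mathrm d\lambda. \tag{6}$$

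The function $g_\lambda$ is submodular. It is also nonnegative: for $t\in A$, replacing $A_{o,t}$ by $A\cap A_{o,t}$ can only increase the differences in $\rho_t$, and the new differences sum to $r(A,D_\lambda)$. Finally, $g_\lambda(A)=0$ if $A$ is an initial segment of every ordering in the support of $\mu$.

*Step 2: Choosing $\mu$.* For $q\in[0,M]^{T^{\mathrm c}}$, let $O(q)$ be the set of distributions supported on orderings along which $q$ is nondecreasing. Consider the correspondence

$$(q,\mu)\mapsto\Big(\prod_{t\in T^{\mathrm c}}I_t(\mu)\Big)\times O(q).$$

Its domain is compact and convex, and its values are nonempty and convex. Its graph is closed, because both sides of (4) are continuous in $(q_t,\mu)$ and weak inequalities between entries of $q$ survive limits. By Kakutani's fixed-point theorem, there are $q$ and $\mu\in O(q)$ with $q_t\in I_t(\mu)$ for all $t$. For this choice, every $g_\lambda$ vanishes on every sublevel set of $q$.

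*Step 3: Projecting.* Let $z^k$ be the restriction to $T^{\mathrm c}$ of a minimizer of $J_k$, and let $\tilde z^k_t$ be the projection of $z^k_t$ onto $[q_t,q_t/e_k]$. The vectors $\tilde z^k$ are compatible, since $e_k\tilde z^k\le q\le\tilde z^{k'}$.

By convexity, either $\theta_{k,t}(\tilde z^k_t)\le\theta_{k,t}(z^k_t)$, or $\tilde z^k_t$ minimizes $\theta_{k,t}$ on $[q_t,q_t/e_k]$. In view of (4), both cases give

$$(1-\sigma_1)\theta_{k,t}(\tilde z^k_t)\le\theta_{k,t}(z^k_t).$$

Next,

$$\{\tilde z^k\le\lambda\}=\big(\{z^k\le\lambda\}\cap\{q\le\lambda\}\big)\cup\{q\le e_k\lambda\}.$$

If a nonnegative submodular function vanishes on a set, then neither intersecting nor uniting with that set increases its value. Hence, $g_\lambda(\{\tilde z^k\le\lambda\})\le g_\lambda(\{z^k\le\lambda\})$.

Now (6) and Lemma 3.3 give $(1-\sigma_1)\hat J_k(\tilde z^k)\le\hat J_k(z^k)\le H_k$. The converse part of Lemma 3.3 yields (2). The claims follow from Lemmas 2.3 and 2.2 and from $\sigma_1<1/4$. □

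Derating the devices extends the result to all fleets.

**Corollary 3.5.** *Suppose Assumption 1 holds. Every fleet is $\sigma$-alignable for $1-\sigma=(1-\sigma_1)/\sqrt\Delta$. In particular, $B^{\mathrm a}\ge3B/(4\sqrt\Delta)$.*

*Proof.* Let $\tau:=\sqrt{\tau_{\min}\tau_{\max}}$. Reduce the rate of device $k$ to $\min\{\bar s_k,\bar\ell_k/\tau\}$ and its capacity to $\min\{\tau\bar s_k,\bar\ell_k\}$. Each shrinks by a factor of at most $\sqrt\Delta$. Thus, every operation, divided by $\sqrt\Delta$, is feasible for the reduced fleet. Theorem 3.4 applies to this fleet, and its operations are feasible for the original one. □

## 4. Devices with a Common Efficiency

We now allow arbitrary durations.

**Assumption 3.** *All devices have the same efficiency $e$.*

For $h\ge0$, let

$$\varphi(h):=\sum_k\bar s_k\min\{h,\tau_k\},\qquad P(h):=\sum_k\bar s_k(h-\tau_k)^+,\qquad Q(h):=\sum_k\bar s_k(\tau_k-h)^+.$$

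Here, $\varphi(h)$ is the energy that the full fleet can discharge within $h$ periods; cf. Cruise and Zachary (2018). The quantities $P(h)$ and $Q(h)$ are the unused throughput of the short devices and the unused energy of the long ones. Put

$$m(h):=\max\big\{\min\{eP(h),Q(h)\},\ \min\{P(h),eQ(h)\}\big\},\qquad\sigma_K:=\max_{h>0}\frac{m(h)}{\varphi(h)+m(h)}.$$

The maximum exists because $m$ vanishes outside $[\tau_{\min},\tau_{\max}]$.

We treat each level in (3) separately. A *word* is a finite sequence of letters, each of type c or d and with a weight $\omega_i\ge0$. For values $\xi_i\in[0,1]$, let

$$F_\tau(\xi):=\sum_{i\text{ of type c}}\omega_i\xi_i+\sum_{i\text{ of type d}}\omega_i(1-\xi_i)+\tau V(\xi),\qquad f(\tau):=\min_\xi F_\tau(\xi).$$

A family $(\xi^k)_{k\in K}$ is *admissible* if, at each letter, either all its values are $0$ or all lie in $\{e,1\}$. Admissible families are compatible.

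**Lemma 4.1.** *Suppose Assumption 3 holds. Every word has an admissible family with*

$$(1-\sigma_K)\sum_k\bar s_kF_{\tau_k}(\xi^k)\le\sum_k\bar s_kf(\tau_k).$$

*Proof.* We repeatedly use that deleting an entry of a sequence does not increase $V$.

Prepend a letter d and append a letter c, both of large weight. This does not change $f$, since they can take the values $1$ and $0$ at no cost. Next, merge adjacent letters of equal type by adding their weights. This does not change $f$ either: keep the smaller value for type c and the larger one for type d. Admissible families carry back to the original word without additional cost. Hence, we may assume that the word alternates, starts with d, ends with c, and that each end letter is at least as heavy as all interior letters together.

We use induction on the length. For the word dc, the values $(1,0)$ have cost zero. Otherwise, let $h$ be the smallest interior weight, and let $L,R\ge h$ be the weights of the two neighbors of this letter. Replace these three letters by one letter that has the type of the neighbors and the weight $L-h+R$. The shorter word has the same form, and we mark its functions with a prime. We prove the estimates (7) and (8) below for the types cdc. The types dcd follow by reversing the word, exchanging c and d, and replacing $\xi$ by $1-\xi$.

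First, we claim that

$$f(\tau)\ge f'(\tau)+\min\{h,\tau\}. \tag{7}$$

Let $\xi$ have the values $(\xi_1,\xi_2,\xi_3)$ on the three letters, and put $\hat\xi:=\max\{\xi_1,\xi_3\}$. Give the new letter the value $\min\{\xi_1,\xi_3\}$. Since $L,R\ge h$, the weighted sums decrease by at least $h(1-\xi_2+\hat\xi)$. The variation $V$ decreases by at least $\eta:=(\xi_2-\hat\xi)^+$. The total decrease is thus at least $h(1-\eta)+\tau\eta\ge\min\{h,\tau\}$.

Conversely, let $\xi'$ have the value $z$ on the new letter, and let $0\le a\le z\le b\le1$. Give the three letters the values $(z,b,a)$; for the types dcd, these become $(b,a,z)$. The weighted sums change by $h(1-b)+Ra-(R-h)z\le h(1-b+a)$, and $V$ grows by at most $b-a$. Hence,

$$F_\tau(\xi)\le F'_\tau(\xi')+h(1-b+a)+\tau(b-a). \tag{8}$$

Take the family given by the induction hypothesis, with values $z^k$ on the new letter. Table 1 lists two choices of $(a^k,b^k)$ for each of the two possible cases. All of them preserve admissibility.

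*Table 1. Choices in (8) and the resulting bound on the increase of $\sum_k\bar s_kF_{\tau_k}$.*

| Values $z^k$ | $(a^k,b^k)$ if $\tau_k<h$ | $(a^k,b^k)$ if $\tau_k\ge h$ | Increase |
|---|---|---|---|
| in $\{e,1\}$ | $(0,1)$ | $(0,1)$ | $\varphi(h)+Q(h)$ |
| in $\{e,1\}$ | $(e,1)$ | $(z^k,z^k)$ | $\varphi(h)+eP(h)$ |
| $0$ | $(0,0)$ | $(0,0)$ | $\varphi(h)+P(h)$ |
| $0$ | $(0,1)$ | $(0,e)$ | $\varphi(h)+eQ(h)$ |

In either case, the better choice adds at most $\varphi(h)+m(h)\le\varphi(h)/(1-\sigma_K)$. By (7), $\sum_k\bar s_kf(\tau_k)$ exceeds $\sum_k\bar s_kf'(\tau_k)$ by at least $\varphi(h)$. This completes the induction. □

**Theorem 4.2.** *Suppose Assumptions 1 and 3 hold. Then, the fleet is $\sigma_K$-alignable, so that $B-B^{\mathrm a}\le\sigma_KB$. Moreover,*

$$\sigma_K\le\sigma^*(e,e,\Delta)=\frac{e(\Delta-1)}{(1+\sqrt{e\Delta})^2}.$$

*Proof.* Fix a price pattern. The set $C_\lambda:=C_{k,\lambda}$ does not depend on $k$. For $\lambda\in[0,M]$, form a word with one letter per period. It has type c and weight $e$ on $C_\lambda$, type d and weight $1$ on $D_\lambda$, and weight $0$ elsewhere. Let $F^\lambda$ and $f^\lambda$ be its functions. By (3), $H_k\ge\int_0^Mf^\lambda(\tau_k)\,\mathrm d\lambda$.

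Only finitely many words occur. Choose a family $(\xi^{k,\lambda})$ from Lemma 4.1 for each, and put $\delta^k:=\int_0^M\xi^{k,\lambda}\,\mathrm d\lambda$. These vectors are compatible. For $t\in T^{\mathrm c}$ and $t\in T^{\mathrm d}$, respectively,

$$(e\delta^k_t-\pi_t)^+\le e\int_{\{\lambda\le M:\,t\in C_\lambda\}}\xi^{k,\lambda}_t\,\mathrm d\lambda,\qquad(\pi_t-\delta^k_t)^+\le\int_0^{\pi_t}(1-\xi^{k,\lambda}_t)\,\mathrm d\lambda.$$

As $V$ is sublinear, $J_k(\delta^k)\le\int_0^MF^\lambda_{\tau_k}(\xi^{k,\lambda})\,\mathrm d\lambda$. This gives (2) with $\sigma=\sigma_K$, and Lemmas 2.3 and 2.2 apply.

To bound $\sigma_K$, scale $h$ and all durations so that $\tau_{\min}=1$. If $m(h)>0$, then $1<h<\Delta$. Omitting the argument $h$ and comparing device by device, we have

$$\varphi\ge\frac{P}{h-1}+\frac{hQ}{\Delta-h}.$$

If $m=\min\{eP,Q\}$, this and the Cauchy–Schwarz inequality give

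$$\frac{\varphi+m}{m}\ge\frac1{e(h-1)}+\frac\Delta{\Delta-h}\ge\frac{(e^{-1/2}+\sqrt\Delta)^2}{\Delta-1}=\frac1{\sigma^*(e,e,\Delta)}.$$

If $m=\min\{P,eQ\}$, we obtain $\frac h{h-1}+\frac h{e(\Delta-h)}$ as the first lower bound. This is the previous one with $h$ replaced by $\Delta/h$. □

## 5. Sharpness of the Bounds

All examples use the same type of market. There are $\alpha$ *surplus* periods and then $\beta$ *peak* periods, and each of them is followed by a long run of *quiet* periods. A single producer has capacity $\sum_k\bar s_k$, with cost $0$ in surplus periods and $1$ otherwise. A single consumer has the inverse demand $1-\varepsilon d$ in peak periods and $-d$ otherwise. Thus, $w_t(0)=0$ for all $t$.

By Theorem 3.4, a single device has an optimal operation that is aligned. Its welfare is at most its discharge in peak periods minus its charge outside surplus periods. This difference is bounded by each of $e_k\alpha\bar s_k$, $\bar\ell_k$, and $\beta\bar s_k$. Hence,

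$$B^{\mathrm a}\le\sum_kB_k\le\sum_k\bar s_k\min\{e_k\alpha,\tau_k,\beta\}. \tag{9}$$

During a sufficiently long quiet run, devices can pass energy to each other at zero net injection. The receiving device $k$ gains $e_k$ per unit. If the fleet buys only in surplus periods and sells the total amount $E$ in peak periods, then $\liminf_{\varepsilon\to0}B\ge E$.

**Example 5.1.** Let $e_1,e_2\in(0,1]$ and $\Delta\ge1$ with $\Delta e_1>e_2$. Choose $u\in(e_2/e_1,\Delta)$ such that the rates

$$\bar s_1:=\Delta-u,\qquad\bar s_2:=e_1u-e_2$$

satisfy $\bar s_1=\bar s_2\sqrt{\Delta/e_1}$. Take an integer $\alpha\ge u/e_2$, the durations $\tau_1:=e_2\alpha/u\ge1$ and $\tau_2:=\Delta\tau_1$, and an integer $\beta\ge\tau_2$.

Both devices charge at full rate in all surplus periods. Device 1 passes its intake to device 2 until it has passed $(e_1\alpha-\tau_1)\bar s_1$ units, and keeps the rest. Device 2 gains $\tau_1u\bar s_2$ directly and $\tau_1\bar s_1\bar s_2$ from device 1. Thus, both devices end up full, and $E=\tau_1(\bar s_1+\Delta\bar s_2)$.

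The right-hand side of (9) is at most $\tau_1(\bar s_1+u\bar s_2)=E-\tau_1\bar s_1\bar s_2$. As $\varepsilon\to0$, the share of cross-charging is therefore at least

$$\Big(\frac1{\bar s_2}+\frac\Delta{\bar s_1}\Big)^{-1}=\frac{\bar s_2+e_1\bar s_1}{(1+\sqrt{\Delta e_1})^2}=\sigma^*(e_1,e_2,\Delta).$$

**Example 5.2.** Consider any fleet with common efficiency $e$ and $\tau_{\min}\ge1$. In both of the following markets, the right-hand side of (9) equals $\varphi(h)$.

First, let $h=e\alpha$ and $\beta\ge\tau_{\max}$. The devices with $\tau_k<h$ can pass on up to $P(h)$ units after the early surplus periods and still fill up. The other devices charge at full rate and have room for $Q(h)$ further units. This gives $E=\varphi(h)+\min\{eP(h),Q(h)\}$.

Second, let $h=\beta$ and $e\alpha\ge\tau_{\max}$, so that all devices fill up. The devices with $\tau_k\ge h$ discharge at full rate and have $Q(h)$ units to spare. The other devices are refilled after the early peaks and can sell up to $P(h)$ further units. This gives $E=\varphi(h)+\min\{P(h),eQ(h)\}$.

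Dividing each trading period into $n$ parts divides all rates by $n$ and multiplies all durations by $n$. We call this a *refinement*. It does not change $\sigma_K$.

**Theorem 5.3.** *Consider markets that satisfy Assumption 1 and $B>0$.*

1. *Over all fleets with a common duration and extreme efficiencies $e_{\min}$ and $e_{\max}$, the supremum of the share of cross-charging is $\sigma^*(e_{\max},e_{\min},1)$.*
2. *Over all fleets with common efficiency $e$ and duration ratio $\Delta$, it is $\sigma^*(e,e,\Delta)$.*
3. *Over all refinements of a fixed fleet with a common efficiency, it is $\sigma_K$.*
4. *Over all fleets with duration ratio $\Delta$, the infimum of $B^{\mathrm a}/B$ lies between $3/(4\sqrt\Delta)$ and $2/(1+\sqrt\Delta)$.*

*All four statements remain true if $B^{\mathrm a}$ is replaced by $\min\{B,\sum_kB_k\}$.*

*Proof.* The guarantees are Theorem 3.4, Theorem 4.2, and Corollary 3.5. If the bound on the share is zero, nothing else is needed. Otherwise, Example 5.1 gives the first two statements. With $e_1=e_2=1$, it gives the fourth, since $1-\sigma^*(1,1,\Delta)=2/(1+\sqrt\Delta)$.

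For the third statement, let $h^*$ attain $\sigma_K$. In the $n$th refinement, Example 5.2 applies to some $h\in e\mathbb N$ and to some $h\in\mathbb N$ within distance $1$ of $nh^*$. Continuity gives the claim as $n\to\infty$. The last assertion follows from Lemma 2.2 and (9). □

The first two statements suggest that $\sigma^*(e_{\max},e_{\min},\Delta)$ might bound the share for every fleet. This is false.

**Example 5.4.** Let $\alpha=300$ and $\beta=20$, and consider the devices in Table 2.

*Table 2. Devices of Example 5.4.*

| $k$ | $\bar s_k$ | $\bar\ell_k$ | $e_k$ | Term in (9) |
|---|---|---|---|---|
| 1 | $1$ | $1$ | $1$ | $1$ |
| 2 | $1/30$ | $10$ | $1$ | $2/3$ |
| 3 | $1/30$ | $10$ | $1/30$ | $1/3$ |

Device 2 fills up on its own. Device 3 gains $1/3$ directly and fills up if device 1 passes $290$ units to it. Device 1 then sells one unit in each peak period and is refilled by the other two. Hence, $E\ge20$, whereas $B^{\mathrm a}\le2$. As $\varepsilon\to0$, the share is at least $0.9$, but $\sigma^*(1,1/30,300)<0.894$.

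## 6. Conclusion

We bounded the welfare due to cross-charging and found the exact worst case if the devices differ only in efficiency or only in duration. The two kinds of heterogeneity behave very differently. For a common duration and efficiencies between 0.85 and 0.95, the share of cross-charging stays below 2.6 %. For two-hour and eight-hour devices with efficiency 0.9, it can exceed 32 %. Although alignment is a nonconvex condition, two convex problems suffice to obtain the guarantees: compute an equilibrium, and then maximize welfare again, allowing in each period only the direction of the equilibrium net injection.

Some questions remain open. If both efficiencies and durations vary, we determined the order $1/\sqrt\Delta$ but not the constant, and Example 5.4 rules out the obvious formula. Moreover, our analysis does not cover negative production costs, positive initial states of charge, transmission constraints, or uncertainty.
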